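# The Price of a Single Minimum: An Exponential Size Lower Bound for Invertible-Network Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

PolarNet and related architectures model a Lyapunov function as $\|\Psi(x)\|^2$, with $\Psi$ an invertible network, in order to exclude spurious critical points. We show that this guarantee can cost exponentially many neurons. In every even dimension $m\ge12$, we construct a globally asymptotically stable polynomial system of degree at most 22 with a Lyapunov function $V$ of degree 12. The function $V$ has a single, non-degenerate critical point, and it is the squared norm of a network with $O(m)$ gates and $m+2$ outputs. Yet every invertible network whose squared norm is a Lyapunov function on the compact set $\{V\le9\}$ has $2^{\Omega(m)}$ gates. The same bound holds for approximating $V$ on this set with error at most 1. It covers finite networks of any depth, with arbitrary real weights and with arithmetic, exp, log, square root, tanh and ReLU gates. No complexity-theoretic assumption is used. The coefficients of the system depend on $m$, and we do not bound them.

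## 1 Introduction

Neural Lyapunov control trains a controller together with a certificate of its stability [2]. A valid certificate has no critical point other than the equilibrium. Zhong, Cheng, Ye and Zhou [1] build this property into their architecture, PolarNet, by taking the squared norm of an invertible network. They prove that every smooth, proper, positive definite function with a single non-degenerate critical point is the squared norm of a diffeomorphism (see also [4]). Jongeneel [5] has since shown that invertible networks based on neural ODEs certify every globally asymptotically stable hyperbolic equilibrium on compact sets.

These results do not say how large the network must be. One would hope that a system with a small Lyapunov function, already free of spurious critical points, also has a small invertible certificate. The structural guarantee would then be essentially free.

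We show that this strengthening is false. Our systems have a sum-of-squares Lyapunov function of fixed degree and linear size. On a specified compact set, every invertible certificate built from the gates listed above has exponential size, even if it bears no resemblance to the given Lyapunov function. The obstruction is topological. A sublevel set of our function is a ball containing a simple loop, and every disc that spans this loop inside the ball crosses a simple submanifold doubly exponentially many times. A small invertible network would supply a disc with far fewer crossings. To our knowledge, this is the first superpolynomial size separation between invertible-network Lyapunov functions and ordinary neural ones.

## 2 Preliminary

### 2.1 Problem formulation

We consider systems
$$\dot x=f(x)+u(x),\qquad x\in\mathbb R^m,\tag{1}$$
where $f$ is polynomial, the feedback $u$ is locally Lipschitz, and $f(0)=u(0)=0$. The case $u=0$ is included.

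**Definition 1 (Single pole function [1]).** A smooth function $V:\mathbb R^m\to\mathbb R$ is a *single pole function* if it is positive definite and proper, and $0$ is its only critical point.

**Definition 2 (Lyapunov function on a set).** Let $\mathcal X$ be a compact, forward invariant neighbourhood of $0$. A *Lyapunov function on $\mathcal X$* is a continuous positive definite function that strictly decreases along every nonzero trajectory in $\mathcal X$.

No decay rate or margin is required.

**Definition 3 (Network size).** A *network of size $s$* is a sequence of $s$ gates, each a product, quotient, exp, log, square root, tanh or ReLU. Gate arguments and network outputs are arbitrary real affine combinations of the inputs and earlier gates. Every gate must be defined at every input. An *invertible network* is one that computes a homeomorphism $\Psi:\mathbb R^m\to\mathbb R^m$ with $\Psi(0)=0$.

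A PolarNet is an invertible network with one gate per neuron and two more per coordinate update. The definition also covers other coupling flows and invertible residual networks built from these gates. It does not require $\Psi^{-1}$ to be easy to compute.

### 2.2 Limitation of existing results

The diffeomorphisms in [1, 4] are obtained by following a gradient flow, and approximation theorems [6, 7] then replace them with networks. Neither step bounds the size of the network in terms of the size of $V$.

Two familiar lower-bound methods do not settle the question. Counting parameters does not help when $V$ itself has few parameters. Counting the Betti numbers of sublevel sets, as in [15], does not help because those sets are balls. We therefore measure how hard it is to contract a loop inside a sublevel set.

## 3 Method

### 3.1 System design

Let $n\ge3$ and $m=2n+6$. Write the state as
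$$x=(h,r,y,z)\in\mathbb R\times\mathbb R\times\mathbb C^2\times\mathbb C^n.$$
We call $h$ the *height*, and write $\nabla'$ for the gradient in the other variables. Put
$$\omega_0=1+ih,\qquad \omega_j=1+z_j,\qquad e_j=\omega_j-\omega_{j-1}^2\quad(1\le j\le n).$$
For $\omega=\alpha+i\beta$, put
$$p(y)=y_1^3-3y_1+y_2^2,\qquad Q(\omega)=\alpha^2+i\beta^2,\qquad q(\omega,y)=Q(\omega)p(y)-4(1+i)\alpha\beta .$$
With positive constants $\Lambda,\varepsilon,K,\kappa$, our example is
$$V=h^2+(r-4h)^2+\varepsilon\|y\|^2+K\sum_{j=1}^n|e_j|^2+\Lambda r^2|q(\omega_n,y)|^2,\tag{2}$$
$$f=\|\nabla V\|^2\,\nabla h-(\partial_hV+\kappa)\,\nabla V .\tag{3}$$
Thus $\deg V=12$ and $\deg f\le22$. Set
$$\mathcal X=\{V\le9\},\qquad \mathcal X_+=\mathcal X\cap\{h\ge1\},\qquad h_1=1+\sqrt2 .$$

For $\omega\neq0$ we have $q=Q(\omega)\,(p(y)-c(\omega))$, where $c(\omega)=4(1+i)\alpha\beta/Q(\omega)$. The number $c(\omega)$ has modulus at most 4 and depends only on $\vartheta=\arg\omega$ modulo $\pi$. It vanishes at multiples of $\pi/2$, and elsewhere
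$$\frac1c=\frac{(\cot\vartheta+\tan\vartheta)+i(\tan\vartheta-\cot\vartheta)}8 .$$
Hence $c$ traces a figure eight. For $\vartheta\in[0,\pi/2]$ it winds once around $2$ in the right half-plane. Replacing $\vartheta$ by $\pi-\vartheta$ changes its sign, so it then winds around $-2$ in the opposite sense. The points $\pm2$ are the critical values of $p$.

Fix $\rho\in(0,1/2]$ such that the figure eight has distance at least $3\rho$ from $\pm2$, and write $c_h=c\big((1+ih)^{2^n}\big)$.

**Lemma 1.** *Fix $n$. Choose $\Lambda$ large enough, then $\varepsilon$ small enough, then $K$ large enough. Then:*

*i) $V$ is a single pole function with a non-degenerate minimum;*

*ii) $|p(y)-c_h|<\rho$ on $\mathcal X_+$;*

*iii) $\nabla'V\ne0$ on $\{V=9,\ 1\le h\le h_1\}$.*

*Proof.* The $K$-term forces $\omega_n$ to be close to $(1+ih)^{2^n}$. The variable $r$ creates a narrow valley along $\{q=0\}$, and outside this valley the oscillation of $q$ has almost no effect. The estimates are given in Appendix A. ∎

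So $\mathcal X_+$ is a thin tube around the family of elliptic curves $\{p=c_h\}$. As $h$ goes from $1$ to $h_1$, the angle $2^n\arctan h$ goes from $2^{n-2}\pi$ to $3\cdot2^{n-3}\pi$. Therefore $c_h$ starts and ends at $0$, and runs through the figure eight
$$k=2^{n-3}$$
times. Choose $\delta\in(0,1)$ such that $|c_h|<1$ for $|h-h_1|\le\delta$. Define the bottom slice, its boundary, and a top slab:
$$N=\mathcal X\cap\{h=1\},\qquad F=\{V=9,\ h=1\},\qquad T=\mathcal X\cap\{|h-h_1|<\delta\}.$$
By Lemma 1, $N$ is a compact manifold with boundary $F$, and $|p|<2$ on $N\cup T$.

To measure loops, we use the functions
$$\varphi_1=\operatorname{Re}y_1+\sqrt{1+\tfrac13(\operatorname{Im}y_1)^2}+i\operatorname{Im}y_2,\qquad
\varphi_2=\operatorname{Re}y_1-\sqrt{1+\tfrac13(\operatorname{Im}y_1)^2}+i\operatorname{Re}y_2 .$$
At a zero of either function, $y_1^3-3y_1=6\xi-8\xi^3$ with $\xi=\operatorname{Re}y_1$. It follows that $p\ge2$ where $\varphi_1=0$, and $p\le-2$ where $\varphi_2=0$. Every 1-cycle $\gamma$ in $\{|p|<2\}$ thus has a pair of winding numbers $w(\gamma)\in\mathbb Z^2$, those of $\varphi_1$ and $\varphi_2$.

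**Lemma 2.** *There are a matrix $A\in SL_2(\mathbb Z)$ of trace 3 and a homomorphism $\Pi:H_1(\mathcal X_+)\to\mathbb Z^2$ such that*
$$\Pi=w\ \text{ on cycles in }N,\qquad \Pi=A^kw\ \text{ on cycles in }T.$$
*For $\varepsilon$ small enough, each of $F$ and $T\cap\{V<7\}$ contains a loop with $w\ne0$.*

*Proof.* The matrix $A$ is the monodromy of $p$ along the figure eight. See Appendix B. ∎

It remains to choose $\kappa$ and the admissible size $\eta$ of the feedback. Along $\dot x=f(x)$,
$$\dot V=-\kappa\|\nabla V\|^2,\qquad \dot h=\|\nabla'V\|^2-\kappa\,\partial_hV .\tag{4}$$
By Lemma 1 iii) and compactness, there is $\sigma\in(0,1)$ such that $\|\nabla'V\|^2\ge2\sigma$ on
$$\mathcal C=\{9-\sigma\le V\le9,\ 1\le h\le h_1\}.$$
Choose $\kappa>0$ small, and then $\eta>0$ small, so that every system (1) with $\|u\|\le\eta$ on $\mathcal X$ satisfies
$$\dot V<0\ \text{ on }\{V=9\},\qquad \dot h\ge\sigma\ \text{ and }\ -\sigma^2/2\le\dot V<0\ \text{ on }\mathcal C.\tag{5}$$
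In particular, $\mathcal X$ and $\{V<9\}$ are forward invariant.

### 3.2 Theoretical guarantee

We first check that the system is easy to certify without invertibility.

**Theorem 1.** *The origin of $\dot x=f(x)$ is hyperbolic and globally asymptotically stable. Its Lyapunov function $V$ equals $\|\Phi\|^2$ for a network $\Phi:\mathbb R^m\to\mathbb R^{m+2}$ with $O(m)$ product gates. There is also a network with $O(m)$ tanh gates, and no other gates, whose squared norm is a Lyapunov function on $\mathcal X$.*

*Proof.* Stability follows from Lemma 1 and (4), and $Df(0)=-\kappa D^2V(0)$ is negative definite. Take
$$\Phi=\big(h,\ r-4h,\ \sqrt\varepsilon\,y,\ \sqrt K\,e,\ \sqrt\Lambda\,rq\big).$$

A product is a difference of two squares. On compact sets, $\xi^2$ is the $C^1$ limit, as $\tau\to0$, of
$$\frac{\tanh(1+\tau\xi)+\tanh(1-\tau\xi)-2\tanh1}{\tau^2\tanh''(1)} .$$
So tanh networks $\tilde\Phi$ of size $O(m)$ with $\tilde\Phi(0)=0$ converge to $\Phi$ in $C^1$ on a ball containing $\mathcal X$. Both $\tilde\Phi-\Phi$ and $\nabla\|\tilde\Phi\|^2-\nabla V$ are then bounded by $o(1)\|x\|$. On $\mathcal X$ we have $\|f\|=O(\|x\|)$, while $\|\Phi\|$ and $\|\nabla V\|$ are bounded below by a positive multiple of $\|x\|$. Positivity and strict decrease therefore persist. ∎

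Both lower bounds come from the following obstruction.

**Lemma 3.** *Let $\Psi$ be an invertible network of size $s$. Let $\ell>0$ and $0<\ell'\le9$, and put $S=\{\|\Psi\|^2<\ell\}$ and $U=S\cap\{V<\ell'\}$. Suppose that:*

*i) every loop in $S\cap F$ has $w=0$;*

*ii) every loop in $U$ is contractible in $U$;*

*iii) some loop in $U\cap T$ has $w\ne0$.*

*Then, for an absolute constant $c_0>0$,*
$$s\ \ge\ c_0\,\frac{2^{m/4}}{m}-m .\tag{6}$$

*Proof.* We find a loop $\gamma$ in $U\cap T$ with $w(\gamma)$ nonzero and bounded in terms of $s$. Contracting $\gamma$ along straight lines in the coordinates $\Psi$ bounds $A^kw(\gamma)$ as well. Since $A$ has irrational eigenvalues, these two vectors cannot both be short. The full proof is in Appendix C. ∎

**Theorem 2 (Function fitting).** *Every invertible network with $\big|\|\Psi\|^2-V\big|\le1$ on $\mathcal X$ satisfies (6).*

*Proof.* Apply Lemma 3 with $\ell=8$ and $\ell'=7$. Then $S\cap F$ is empty and $U=\{V<7\}$. The flow of $f$ carries any loop in $U$, within $U$, into a small ball about $0$. Condition iii) holds by Lemma 2. ∎

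A Lyapunov function need not be close to $V$. The first term of (3) deals with this freedom: it carries $F$ to the top of the tube, so every Lyapunov function must drop on the way.

**Theorem 3 (Stability certificates).** *Let $u$ be any locally Lipschitz feedback with $u(0)=0$ and $\|u\|\le\eta$ on $\mathcal X$, for instance $u=0$. Every invertible network such that $\|\Psi\|^2$ is a Lyapunov function of (1) on $\mathcal X$ satisfies (6).*

*Proof.* By (5), a trajectory starting in $F$ stays in $\mathcal C$ until it reaches height $h_1$. Indeed, this takes time at most $\sqrt2/\sigma$, during which $V$ drops by less than $\sigma$. The crossing is transverse, so it defines a continuous map
$$g:F\to T\cap\{V<9\}.$$
The trajectories give a homotopy in $\mathcal X_+$ from the inclusion of $F$ to $g$. By Lemma 2,
$$A^kw(g\circ\gamma)=w(\gamma)\qquad\text{for every loop }\gamma\text{ in }F.\tag{7}$$

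Write $W=\|\Psi\|^2$, take $\ell'=9$, and define
$$\ell=\inf\Big\{\max_\gamma W:\ \gamma\text{ is a loop in }F\text{ with }w(\gamma)\ne0\Big\}.$$
Such loops exist by Lemma 2, and $\ell\ge\min_FW>0$. We check the conditions of Lemma 3.

i) A loop in $S\cap F$ has $\max W<\ell$, so its winding numbers vanish.

ii) The set $U$ is an open, forward invariant neighbourhood of $0$. Since $W$ is a Lyapunov function on the compact set $\mathcal X$, trajectories converge to $0$ uniformly on $\mathcal X$. The flow thus carries any loop in $U$, within $U$, into a small ball about $0$.

iii) The number $d_0=\min_F(W-W\circ g)$ is positive. Choose a loop $\gamma$ in $F$ with $w(\gamma)\neq0$ and $\max_\gamma W<\ell+d_0$. Then $g\circ\gamma$ lies in $U\cap T$, and $w(g\circ\gamma)\ne0$ by (7). ∎

The gap also occurs in a fixed dimension if the degree may grow.

**Theorem 4.** *For each $n\ge3$ there are a polynomial $V$ and a polynomial field $f$ on $\mathbb R^6$, both computed with $O(n)$ product gates, such that $V$ is a single pole function with a non-degenerate minimum and a global Lyapunov function of $f$. For some $\eta>0$, Theorems 2 and 3 hold for this pair with (6) replaced by $s\ge c_0'2^{n/2}-n$, where $c_0'>0$ is absolute.*

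*Proof.* Delete $z$ and the $K$-term from (2), and substitute $\omega_n=(1+ih)^{2^n}$. Appendix A applies with all $e_j=0$. The equations for $z$ are not needed, and (A.5) follows directly from the chain rule. The remaining arguments are unchanged, except that the systems of equations in Appendix C have length $O(s+n)$. ∎

**Remark 1.** Finite invertible certificates do exist for $\dot x=f(x)$. Theorem 5 of [5] provides one made of neural ODEs with tanh vector fields, and shows that it survives $C^1$-small perturbations. A fine Euler discretization, shifted to fix $0$, is an invertible network in our sense.

**Remark 2.** The proofs use only that $\Psi(S)$ is a convex neighbourhood of $0$. They therefore apply when the squared norm is replaced by any positive definite convex network, provided its gates are counted in $s$.

## 4 Limitations and future directions

The result concerns the worst case and does not affect the planar experiments of [1]. We give no bounds on the constants $\Lambda,\varepsilon,K,\kappa,\eta$, which depend on $m$. Some restriction on the feedback is necessary, since an unrestricted $u$ could cancel $f$.

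The lower bound covers invertible discretizations of neural ODEs with every step counted. It does not cover exact ODE flows counted as single gates. We do not prove a matching upper bound, and we do not claim that degree 12 or dimension 6 is minimal.

## 5 Related works

Squared norms of invertible networks appear in PLNet [3] and PolarNet [1]. The representation theorems [1, 4] and the approximation theorems [5, 6, 7] are qualitative. Jongeneel [5] also gives systems with no Morse Lyapunov function, where the obstruction is the linearization at the equilibrium. Our equilibrium is hyperbolic.

Lower bounds for normalizing flows [8, 9] concern the depth of restricted layer families, or follow from parameter counting. Known lower bounds for Lyapunov functions, such as [10, 11], concern the existence or degree of polynomial and rational certificates. Our systems have polynomial certificates of fixed degree.

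The closest geometric precedent is due to Hass, Snoeyink and Thurston [12], who use an iterated braid to force exponentially large spanning discs. Nabutovsky [13] shows that hyperspheres can be uncomputably hard to untangle. Neither result concerns Lyapunov functions, and both start from a prescribed curve or sphere. In Theorem 3 the network is free to choose its own level sets.

Several tools are borrowed. Khovanskii's bounds were applied to neural networks in [14, 15]. The variable $r$ imitates the auxiliary variable of Ambrosio and Tortorelli [16]. Repeated squaring is a standard source of exponentially many oscillations, and the level $\ell$ in Theorem 3 is a minimax value of Lusternik–Schnirelmann type.

## 6 Conclusion

The representation $V=\|\Psi\|^2$ behind PolarNet has no polynomial-size version for finite networks with the usual gates, even for polynomials of degree 12. Allowing a constant error, another Lyapunov function, or a sufficiently small feedback does not restore one. In our example, giving up invertibility and adding two outputs reduces the size from exponential to linear.

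## Appendix A. Proof of Lemma 1

Throughout, $\varepsilon\le1$. The letter $C$ denotes absolute constants, and $C_n$ denotes constants depending only on $n$. We abbreviate
$$\omega=\omega_n,\qquad G=\Lambda r^2|q|^2,\qquad d=p(y)-c(\omega),\qquad \lambda=\Lambda|Q(\omega)|^2 .$$
Note that $|\omega|^4/2\le|Q(\omega)|^2\le|\omega|^4$.

### A.1 The sublevel set

The map $x\mapsto(h,r-4h,\sqrt\varepsilon y,\sqrt Ke)$ is a triangular polynomial automorphism fixing $0$. Its squared norm is $V-G\le V$. Hence $V$ is positive definite and proper, and its minimum is non-degenerate.

On $\mathcal X$ we have $|h|\le3$ and $|e_j|\le3/\sqrt K$. So $\omega-\omega_0^{2^n}\to0$ uniformly as $K\to\infty$. For large $K$, this gives $|\omega|\ge1/2$ and $|c(\omega)-c_h|<\rho/2$.

On $\mathcal X_+$ we also have $r\ge4-\sqrt8>1$. Thus $G\le9$ gives $|d|^2\le288/\Lambda$. For large $\Lambda$ we get $|d|<\rho/2$, which proves ii).

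### A.2 Critical points at a fixed height

Suppose $\nabla'V=0$. If $rq=0$, then $\nabla G=0$, so $y=0$, $e=0$ and $r=4h$. At such a point $V=h^2$ and $\partial_hV=2h$, so it violates neither i) nor iii). From now on, assume $rq\ne0$. Then $\omega\ne0$ and $d\ne0$.

The equation $\partial_rV=0$ gives
$$r=\frac{4h}{1+\Lambda|q|^2},\qquad\text{so}\qquad \mu:=\Lambda r^2|q||Q|=\frac{16h^2\lambda|d|}{(1+\lambda|d|^2)^2}.\tag{A.1}$$
In particular $h\ne0$. In Wirtinger derivatives, the equations for $y$ read
$$\bar y_j=-\chi\,\bar d\,\partial_jp\quad(j=1,2),\qquad \chi=\lambda r^2/\varepsilon>0.\tag{A.2}$$

We claim that $\|y\|\le C$. Multiply the two equations by $2y_1$ and $3y_2$, and add:
$$2|y_1|^2+3|y_2|^2=-6\chi\,\bar d\,\big(d+c(\omega)+2y_1\big).$$
The left side is nonnegative, so $|d|\le4+2|y_1|$ and $|p|\le8+2|y_1|$. If $y_2=0$, this bounds $y_1$. If $y_2\ne0$, the second equation of (A.2) gives $\chi|d|=1/2$, and the first gives $2|y_1|=3|y_1^2-1|$. This bounds $y_1$, hence $p$, hence $y_2$. The claim follows.

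By (A.2), $\varepsilon\|y\|=\mu\|\nabla p\|$. If $|d|\le\rho$, then $p(y)$ has distance at least $2\rho$ from both critical values, so $\|\nabla p\|\ge1/C$. Together with (A.1), this gives
$$\mu\le\begin{cases}C\min\big(\varepsilon,\ h^2\sqrt\lambda\big)&\text{if }|d|\le\rho,\\ Ch^2\min(1,\ 1/\lambda)&\text{if }|d|\ge\rho.\end{cases}\tag{A.3}$$
In both cases $\mu\le C(1+h^2)$.

### A.3 The chain of squares

Since $y$ is bounded, $q$ is a quadratic form in $(\alpha,\beta)$ with bounded coefficients. Hence $|\partial_\omega G|\le C\Lambda r^2|q||\omega|$. Using $\Lambda r^2|q|\le8h^2\sqrt\Lambda$, we obtain
$$|\omega\,\partial_\omega G|\le C\mu,\qquad |\partial_\omega G|^2\le C\mu h^2\sqrt\Lambda .$$
By Euler's identity, $\operatorname{Re}(\omega\,\partial_\omega G)=2G\ge0$.

The equations for $z$ are
$$K\bar e_n=-\partial_\omega G,\qquad \bar e_j=2\omega_j\bar e_{j+1}\quad(1\le j<n).$$
Put $P_j=\omega_j\bar e_j$ for $j\ge1$, and $P_0=2\omega_0^2\bar e_1$. Since $\omega_j^2=\omega_{j+1}-e_{j+1}$,
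$$P_j=2\big(P_{j+1}-|e_{j+1}|^2\big)\quad(0\le j<n),\qquad |e_j|^2=2|P_j||e_{j+1}|\quad(1\le j<n).\tag{A.4}$$
Iterating the first identity gives
$$-KP_0=2^n\omega\,\partial_\omega G+K\sum_{j=1}^n2^j|e_j|^2=:a+ib,\qquad a\ge0,\quad |b|\le C_n\mu .$$
Because $\partial_{\omega_0}|e_1|^2=-P_0/\omega_0$, we find
$$\partial_hV=2h+8(4h-r)+2\operatorname{Re}\frac{i(a+ib)}{1+ih}=2h+8(4h-r)+2\,\frac{ah-b}{1+h^2}.\tag{A.5}$$
By (A.1), $4h-r$ has the sign of $h$. If also $\partial_hV=0$, it follows that
$$|h|(1+h^2)\le|b|\le C_n\mu .\tag{A.6}$$
Since $\mu\le C(1+h^2)$, every critical point of $V$ has $|h|\le R$, for some $R\ge3$ depending only on $n$.

Now consider all points under study with $\nabla'V=0$ and $|h|\le R$. For fixed $n$ and $\Lambda$, both $P_n$ and $e_n$ are $O(1/K)$. By (A.4) and downward induction, so are all $P_j$ and $e_j$. Thus $K\sum|e_j|^2$ and $\omega-\omega_0^{2^n}$ tend to $0$ uniformly. For large $K$ we have
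$$K\sum_j|e_j|^2\le\tfrac12,\qquad \Lambda/32\le\lambda\le C_n\Lambda .\tag{A.7}$$

### A.4 Excluding critical points

At a critical point with $rq\neq0$, (A.3) and (A.7) give
$$\mu\le C_n|h|\max\big(\Lambda^{-1},\ \varepsilon^{1/2}\Lambda^{1/4}\big).$$
Here, in the case $|d|\le\rho$, we took the geometric mean of the two bounds. Since $h\ne0$, this contradicts (A.6) when $\Lambda$ is large and then $\varepsilon$ is small. This proves i).

Finally, suppose that $\nabla'V=0$ and $rq\ne0$ at a point of $\mathcal X_+$ with $h\le h_1$. By A.1, $|d|<\rho$ and $r>1$. Hence
$$G=\mu|d|\le C\varepsilon,\qquad |4h-r|=G/r\le C\varepsilon .$$
Together with $\|y\|\le C$ and (A.7), this gives $V\le h_1^2+\frac12+C\varepsilon<9$ for small $\varepsilon$. This proves iii). ∎

## Appendix B. Proof of Lemma 2

We use the classical Picard–Lefschetz description of $p$ [17, Chapters 1–2]. The map $p:\mathbb C^2\to\mathbb C$ is a locally trivial fibration over $\mathbb C\setminus\{\pm2\}$, and $E=p^{-1}(0)$ is a once-punctured torus. The circles $\Gamma_1,\Gamma_2\subset E$ lying over $y_1\in[-\sqrt3,0]$ and $y_1\in[0,\sqrt3]$ are the vanishing cycles along the segments from $0$ to $2$ and to $-2$. They meet once and form a basis of $H_1(E)$. With suitable orientations, the counterclockwise loops around $2$ and $-2$ act by
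$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\-1&1\end{pmatrix}.$$
The figure eight traverses these loops in opposite senses. Its monodromy, in either direction, therefore has determinant 1 and trace 3.

On $\Gamma_1$, the coordinate $y_2$ is imaginary, $\varphi_1=y_1+1+y_2$ winds once, and $\varphi_2=y_1-1$ is negative. On $\Gamma_2$, the coordinate $y_2$ is real, $\varphi_2=y_1-1+iy_2$ winds once, and $\varphi_1=y_1+1$ is positive. So $w$ identifies $H_1(E)$ with $\mathbb Z^2$. Let $A$ be the monodromy in these coordinates, taken in the direction of decreasing $h$.

The set
$$\mathcal T=\{(h,y):\ h\ge1,\ |p(y)-c_h|<\rho\}$$
is a bundle with fibre $E$ over the contractible set $\{(h,\zeta):h\ge1,\ |\zeta-c_h|<\rho\}$. The fibre over $(1,0)$ thus identifies $H_1(\mathcal T)$ with $\mathbb Z^2$. By Lemma 1 ii), $x\mapsto(h,y)$ maps $\mathcal X_+$ into $\mathcal T$. Let $\Pi$ be the induced homomorphism.

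The image of a cycle in $N$ deforms into the fibre over $(1,0)$, and the image of a cycle in $T$ deforms into the fibre over $(h_1,0)$. Both deformations stay in $\{|p|<2\}$, so they preserve $w$. Transport from the second fibre to the first is $A^k$. This proves the formulas for $\Pi$.

Take $\varepsilon$ so small that $\varepsilon\|y\|^2<1$ on $\Gamma_1$. Let $y$ run through $\Gamma_1$, with $e=0$ and $h\in\{1,h_1\}$, so that $q=0$. The choice $h=1$, $r=4+\sqrt{8-\varepsilon\|y\|^2}$ gives a loop in $F$. The choice $h=h_1$, $r=4h_1$ gives a loop in $T$ with $V<h_1^2+1<7$. Both have $w\ne0$. ∎

## Appendix C. Proof of Lemma 3

### C.1 Counting components

A *system of length $L$* is a finite set of equations in at most $L$ real unknowns $\xi_j$, each either quadratic or of the form $\xi_j=\exp\xi_{j'}$. We use three published facts.

- The zero set in $\mathbb R^L$ of a polynomial of degree at most 4 in the $\xi_j$ and $\exp\xi_j$ has at most $2^{CL^2}$ components. If it is compact, the sum of its Betti numbers obeys the same bound ([18]; [19, Section 3]). By summing squares, this applies to systems of length $L$.
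- Projections of solution sets are definable in the o-minimal structure $\mathbb R_{\exp}$ [22]. Definable maps do not increase dimension, and are $C^1$ off a closed definable set of lower dimension [23].
- For a closed, continuous, definable surjection $X\to Y$, we have $b_l(Y)\le\sum_{j\le l}b_{l-j}(X^{[j]})$, where $X^{[j]}$ is the $(j+1)$-fold fibre product over $Y$ ([20, Theorem 1]; [21, Theorem 7]).

Let $Y\subset\mathbb R^m$ be the projection of the solution set of a system of length $L$. Then $Y$ has at most $2^{CL^2}$ components. If the solution set is compact, Alexander duality shows that $\mathbb R^m\setminus Y$ has $1+b_{m-1}(Y)$ components. This number is at most $2^{Cm^2L^2}$, because the fibre products involved have length at most $mL$.

Each network gate can be encoded with a bounded number of unknowns. For instance, $g=\operatorname{ReLU}(\xi)$ becomes
$$g=a^2,\qquad g-\xi=b^2,\qquad ab=0.$$
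These unknowns stay bounded when the input does. The inequalities $\xi\ge0$ and $\xi>0$ become $\xi=a^2$ and $\xi a^2=1$. Unions and intersections become products and sums of squares, and extra unknowns reduce all degrees to two.

Every set counted below therefore comes from a system of length $O(s+m)$. All the counts are at most
$$B=2^{Cm^2(s+m)^2},$$
with $C$ absolute.

### C.2 A cycle that detects the monodromy

For $j=1,2$, choose a regular value of $\varphi_j/|\varphi_j|$ on both $N$ and $F$, and let $M_j\subset N$ be its preimage. This is a compact oriented $(m-2)$-manifold with boundary $M_j\cap F$. A 1-cycle in the interior of $N$ has intersection number $w_j$ with $M_j$, up to a fixed sign. Put
$$Y=F\cup M_1\cup M_2 .$$

By condition i), the argument of $\varphi_j$, measured from the chosen value, has a continuous branch $2\pi\theta_j$ on $S\cap F$. The function $\nu_j=\lfloor\theta_j\rfloor$ is locally constant on $(S\cap F)\setminus M_j$ and jumps by one across $\partial M_j$.

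Normalize the branch so that $\nu_j$ takes the value $0$ in each component of $S\cap F$. Its values in that component form an interval of integers. Since $(S\cap F)\setminus M_j$ has at most $B$ components, $|\nu_j|\le B$.

Inside $S$, the chain $\nu_j[S\cap F]$ has boundary $\pm[S\cap\partial M_j]$. With the appropriate sign,
$$\Delta_j=[S\cap M_j]\pm\nu_j[S\cap F]$$
is therefore a locally finite $(m-2)$-cycle in $S$. It is supported in $Y$, and its multiplicities have absolute value at most $B$.

A disc $D$ in $S$ whose boundary avoids $Y$ has an intersection number $D\cdot\Delta_j$. Discs need not be embedded. This number depends only on $\partial D$, because $S$ is homeomorphic to an open ball.

Put $\Omega=U\cap T$, an open set. We claim that, for every loop $\gamma$ in $\Omega$ and every disc $D$ in $S$ spanning it,
$$|D\cdot\Delta_j|=\big|(A^kw(\gamma))_j\big|.\tag{C.1}$$
By condition ii), we may compute the left side with a disc in $U$, smoothed and in general position. This disc misses $F$. Its intersection with $\{h=1\}$ is a 1-cycle $\gamma'$ in the interior of $N$, so $|D\cdot\Delta_j|=|w_j(\gamma')|$. The part of the disc with $h\ge1$ makes $\gamma'$ homologous to $\pm\gamma$ in $\mathcal X_+$. Lemma 2 now gives (C.1).

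### C.3 Choosing a loop

Define
$$Z=\big\{x:\ t\Psi(x)\in\Psi(Y)\text{ for some }t\in[0,1]\big\}\ \cup\ \{\operatorname{Re}y_2\cdot\operatorname{Im}y_2=0\}.$$
The set $Y$ is compact, has dimension $m-2$, and avoids $0$. Hence $Z$ is closed and has dimension at most $m-1$, so it is nowhere dense.

Call the components of $\Omega\setminus Z$ *chambers*. Each is a component of the complement of
$$\mathcal X\cap\Big(Z\cup\{V=\ell'\}\cup\{\|\Psi\|^2=\ell\}\cup\{|h-h_1|=\delta\}\Big).$$
This set is the projection of a compact solution set as in C.1. So there are at most $B$ chambers.

Consider loops in $\Omega$ with $w\ne0$ that alternate between straight segments and paths lying inside one chamber. Constant paths are allowed. Such loops exist by condition iii): take a polygonal approximation with vertices outside $Z$. Let $\gamma$ be one with the fewest segments.

No two of its chamber paths lie in the same chamber. Otherwise, joining them inside that chamber would split $\gamma$ into two loops with fewer segments, and one of these would have $w\ne0$. Hence $\gamma$ has at most $B$ segments.

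The linear function $\operatorname{Im}\varphi_j$ has no zero on a chamber path, and at most one zero on each segment. Therefore
$$0<\|w(\gamma)\|_\infty\le B.\tag{C.2}$$

### C.4 Contracting the loop with the network

The map
$$D(t,\tau)=\Psi^{-1}\big(t\,\Psi(\gamma(\tau))\big),\qquad t\in[0,1],$$
is a disc in $S$ spanning $\gamma$. By the definition of $Z$, its part over the chamber paths avoids $Y$. Over each segment it is a definable map of a square. That map is $C^1$ off a closed definable set of dimension at most one, which we take to include the boundary of the square.

Translate $D$ by a small vector $v$. The disc stays in $S$, its boundary stays in $\Omega$ with the same $w$, and its part over the chamber paths still avoids $Y$. For almost every $v$, dimension counting and Sard's theorem give three further properties:

- the images of the exceptional sets avoid $Y$;
- the disc avoids $\partial M_1\cup\partial M_2$;
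- all intersections with $F$, $M_1$ and $M_2$ are transverse.

In each square, the parameters with $D(t,\tau)+v\in Y$ thus form a discrete set. This set is described by
$$\exists x'\in Y:\quad \Psi(x'-v)=t\,\Psi(\gamma(\tau)),$$
where $\gamma$ is affine in $\tau$. By C.1 it has at most $B$ points. There are at most $B$ squares, and each point contributes at most $B$ to the intersection number. By (C.1),
$$\|A^kw(\gamma)\|_\infty\le B^3.\tag{C.3}$$

### C.5 The size bound

Since $A^2=3A-I$, we have $A^k=a_kA-a_{k-1}I$, where $a_0=0$, $a_1=1$ and $a_{j+1}=3a_j-a_{j-1}$. In particular $a_k\ge2^{k-1}$.

Write $w=w(\gamma)$. The eigenvalues of $A$ are irrational, so $\det(w,Aw)$ is a nonzero integer. By (C.2) and (C.3),
$$2^{k-1}\le a_k\,|\det(w,Aw)|=|\det(w,A^kw)|\le2B^4 .$$
Taking logarithms gives $k\le Cm^2(s+m)^2$. Since $k=2^{m/2-6}$, this is (6). ∎
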